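# ON STOCHASTIC APPROXIMATIONS WITH STATE-DRIVEN WINDOWS: SHARP GAIN CONDITIONS UNDER SUMMABILITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the recursion $\theta_n=\Pi_\Theta\{\theta_{n-1}+a_ng(\theta_{n-1},Y_n)\}$, where $Y_n$ is an average over a window of $\ell_n$ observations. Under a uniform large deviations bound and the stability assumptions of the ODE method, Bartusek and Makowski proved a.s. convergence for all gains with $a_n\downarrow0$ and $\sum a_n=\infty$. Their windows are non-random and satisfy $\sum e^{-\beta\ell_n}<\infty$ for every $\beta>0$. They asked whether the theory extends to windows driven by the state process.

We answer this question for windows which are stopping times, not necessarily monotone, and which satisfy a summability condition almost surely. For models with bounded estimation errors, their summability condition guarantees convergence if and only if $a_n\log\log n$ is bounded. If instead $\sum e^{-\psi(\ell_n)}<\infty$, with $\psi$ non-decreasing, unbounded and sublinear, the exact condition is $a_n\psi^*(\log n)\to0$. Here $\psi^*$ counts the iterations of $\psi$ needed to reach a fixed level. For $\sum\ell_n^{-r}<\infty$ this reads $a_n\log^*n\to0$. No summability condition admits all gains, even for averages of coin tosses. For errors with Gaussian tails the exact condition is that $a_n\sqrt{\log n}$ be bounded, whatever $\psi$ may be. With no assumption on the tails, no gain sequence is safe.

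## 1. INTRODUCTION

Suppose that a root $\theta^\star$ of $h(\theta)=g(\theta,F(\theta))$ is sought, where $g$ is known and $F(\theta)$ is a long-run average of a system operated at the parameter value $\theta$. A natural method holds the parameter fixed during a window of observations, computes the sample average $Y_n$, and updates according to

$$\theta_n=\Pi_\Theta\{\theta_{n-1}+a_ng(\theta_{n-1},Y_n)\},\qquad n=1,2,\ldots\tag{1.1}$$

Dupuis and Simha [5] analyzed such schemes for i.i.d. observations and constant gains. Bartusek and Makowski [1] treated dependent observations and decreasing gains. They assumed a uniform large deviations upper bound, together with non-random increasing window lengths such that

$$\sum_ne^{-\beta\ell_n}<\infty,\qquad\beta>0.\tag{1.2}$$

Their convergence theorem places no condition on the speed at which the gains decrease, and its proof uses (1.2) but not the monotonicity of the windows.

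In practice a window is often ended by what is observed in it, such as the completion of a busy period or the outcome of a test. Its length is then a stopping time, and successive lengths need not increase. Whether the theory of [1] covers such windows is left open in [1, Section 10.c].

Earlier work bears on this question in several ways. Fu [7] and Chong and Ramadge [3, 4] allow state-dependent update times for particular gradient estimators in the single server queue. Pasupathy, Glynn, Ghosh and Hashemi [10] study prescribed sampling rates for general recursions. Adaptive sampling methods such as [11] do use stopping times, but keep them above a deterministic increasing sequence. The bias of a stopped sample mean is well known; see [12], and [13] in the context of stochastic gradients. For recursions without growing windows, $a_n\log n\to0$ is a classical sufficient condition under sub-Gaussian martingale noise [2], and recent conditions in terms of noise moments appear in [9]. We know of no earlier necessary and sufficient gain condition for state-driven windows.

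We give such conditions here. Call a window *bad* if its estimate of $h$ is in error by more than a given $\varepsilon$. With bounded errors, convergence depends on how closely bad windows can cluster. For i.i.d. windows of fixed length, the longest run of bad windows among the first $n$ has order $\log n$, as in the Erdős–Rényi law [6]. For non-random windows satisfying (1.2), there are only finitely many bad windows. Stopping times produce a range of behaviors between these two.

To see why, suppose that $\sum e^{-\psi(\ell_n)}<\infty$. Among $n$ windows, a rule can find some which are bad after about $\log n$ observations, and it can stop those early. Summability lets it keep about $e^{\psi(\log n)}$ of them. Among the windows which immediately follow these, it can find some which are bad after about $\psi(\log n)$ observations. Repeating the step builds a run whose length has the order of $\psi^*(\log n)$, the number of times $\psi$ can be applied to $\log n$ before a constant is reached. We prove that no rule produces substantially larger clusters. For bounded errors this gives the following criteria.

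| Almost sure condition on the windows | Exact condition on the gains |
|---|---|
| $\sum e^{-\beta\ell_n}<\infty$ for all $\beta>0$ | $a_n\log\log n$ is bounded |
| $\sum\exp(-\ell_n^{\,s})<\infty$, for a given $0<s<1$ | $a_n\log\log\log n\to0$ |
| $\sum\ell_n^{-r}<\infty$, for a given $r>0$ | $a_n\log^*n\to0$ |

"Exact" refers to convergence for all models and all window rules in the class. The usual polynomial gains satisfy all three conditions. State-driven windows still affect such gains in two ways. They can destroy convergence when $g$ grows quickly, and they slow the worst-case a.s. rate when errors are bounded.

Section 2 defines the model, and Section 3 states the results. Section 4 contains the main probabilistic estimate, from which sufficiency is derived in Section 5. The counterexamples are constructed in Sections 6 and 7. Section 8 treats the gain $c/n$, and Section 9 offers some comments.

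Logarithms are natural, and $\log^*n$ is the number of applications of $\log$ needed to bring $n$ below $1$. The $k$-fold iterate of $\psi$ is written $\psi^{(k)}$, the Euclidean norm is $\|\cdot\|$, and $\Pi_\Theta$ is the nearest-point projection on $\Theta$.

## 2. MODEL AND ASSUMPTIONS

A *model* consists of a closed convex set $\Theta\subseteq\mathbb R^p$, a Borel state space $E$, Borel mappings $f$, $g$ and $F$, and a measurable family $\{\mathbf P_{\theta,x}\}$ of laws for an $E$-valued sequence $\xi_1,\xi_2,\ldots$ We write $h(\theta)=g(\theta,F(\theta))$ and

$$\Gamma_L(\theta)=g\Big(\theta,\frac1L\sum_{i=1}^Lf(\theta,\xi_i)\Big)-h(\theta).$$

Let $\mathcal F_n$ denote the information available at the end of window $n$. Given $\mathcal F_{n-1}$, the sequence $X_{n,1},X_{n,2},\ldots$ has law $\mathbf P_{\theta_{n-1},x}$, where $x$ is the last state of the preceding window.

A *window rule* specifies for each $n$ a finite stopping time $\ell_n\ge1$ of the filtration $\mathcal F_{n-1}\vee\sigma(X_{n,1},\ldots,X_{n,L})$, $L=1,2,\ldots$ The $\sigma$-field $\mathcal F_n$ is the corresponding stopped $\sigma$-field. The iterates obey (1.1), with

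$$Y_n=\frac1{\ell_n}\sum_{i=1}^{\ell_n}f(\theta_{n-1},X_{n,i}),\qquad\gamma_n=g(\theta_{n-1},Y_n)-h(\theta_{n-1}).$$

The gains are non-random. Unless stated otherwise, they satisfy

**(A)** The sequence $a_n$ is positive and non-increasing, with $a_n\to0$ and $\sum a_n=\infty$.

The following assumptions concern the model. Their constants do not depend on $\theta$, $x$ or $L\ge1$.

**(U)** For every $\varepsilon>0$ there are $C,K>0$ such that $\mathbf P_{\theta,x}[\|\Gamma_L(\theta)\|>\varepsilon]\le Ce^{-KL}$.

**(B)** There is $M$ such that $\|\Gamma_L(\theta)\|\le M$, $\mathbf P_{\theta,x}$-a.s.

**(T$_\alpha$)** There are $C,K>0$ such that $\mathbf P_{\theta,x}[\|\Gamma_L(\theta)\|>v^\alpha]\le Ce^{-KLv}$ for all $v\ge1$.

Assumption **(U)** follows from the large deviations and continuity hypotheses of [1]; see (6.10) and (6.13) there. When $g$ is continuous, the compact families of finite state Markov chains in [1, Theorem 11] satisfy both **(U)** and **(B)**. For i.i.d. observations and $g$ uniformly Lipschitz, uniformly sub-Gaussian tails give **(T$_{1/2}$)** and uniformly sub-exponential tails give **(T$_1$)**.

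A *gauge* is a non-decreasing unbounded function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(x)/x\to0$. Choose $x_0\ge1$ such that $\psi(x)\le x/2$ for $x\ge x_0$, and set

$$\psi^*(x)=\min\{k\ge0:\ \psi^{(k)}(x)<x_0\}.\tag{2.1}$$

This function is finite, non-decreasing and unbounded, and it is $O(\log x)$. Another choice of $x_0$ changes it by a bounded amount. The conditions on the windows are:

**(L)** Almost surely, $\sum e^{-\beta\ell_n}<\infty$ for every $\beta>0$.

**(L$_\psi$)** Almost surely, $\sum e^{-\psi(\ell_n)}<\infty$.

Each **(L$_\psi$)** implies **(L)**, and **(L)** implies $\ell_n\to\infty$. Neither condition includes monotonicity. A *nominal schedule* for $\psi$ is a non-random non-decreasing integer sequence $m_n$ with $\sum e^{-\psi(m_n)}<\infty$. Such schedules exist because $\psi$ is unbounded.

With $t_n=a_1+\cdots+a_n$, our positive results establish the Kushner–Clark condition in the strong form

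$$\lim_{n\to\infty}\ \sum_{m>n:\ t_m-t_n\le T}a_m\|\gamma_m\|=0,\qquad T>0.\tag{KC}$$

Convergence then follows, as in [1], from the next pathwise result. More general constraint sets are allowed in [8].

**Lemma 1** (Kushner and Clark [8, Theorems 2.3.1 and 5.3.1]). *Let $\Theta$ be $\mathbb R^p$ or a compact rectangle, and let $h$ be continuous. Let the interior point $\theta^\star$ be an asymptotically stable equilibrium of the ODE $\dot\theta=h(\theta)$ projected on $\Theta$. Suppose that (KC) holds, that the iterates are bounded, and that they visit some compact subset of the domain of attraction of $\theta^\star$ infinitely often. Then $\theta_n\to\theta^\star$.*

Two models supply all our counterexamples. In both, $\Theta=[-1,1]$, $f(\theta,x)=x$, and the observations are i.i.d. with a law that does not depend on $\theta$.

- In the *coin model*, the observations are $\pm1$ with equal probabilities, and $g(\theta,y)=y-\theta$.
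- In the *Gaussian model*, the observations are standard normal, and $g(\theta,y)=u(y)-\theta$ for an odd, continuous, increasing function $u$.

Both models satisfy **(U)** and the hypotheses placed on the model in [1]. The coin model also satisfies **(B)**. In both cases $h(\theta)=-\theta$, so (KC) implies $\theta_n\to0$.

## 3. THE CONVERGENCE RESULTS

The main result identifies the admissible gains for every gauge.

**Theorem 2.** *Let $\psi$ be a gauge.*

*(i) If $a_n\psi^*(\log n)\to0$, then (KC) holds a.s. for every model satisfying* **(U)** *and* **(B)** *and every window rule satisfying* **(L$_\psi$)**.

*(ii) Otherwise, given any nominal schedule $m_n$, the coin model admits a window rule with $\ell_n\le m_n$ and $\sum\mathbf E[e^{-\psi(\ell_n)}]<\infty$ under which, almost surely, $\theta_n$ does not converge to $0$.*

For $\psi(x)=x^s$ with $0<s<1$, the quantity $\psi^*(\log n)$ has order $\log\log\log n$. For $\psi(x)=r\log(1+x)$ it has order $\log^*n$, since $\psi(\psi(x))\le\log x$ and $\log\log x\le\psi(x)$ for large $x$. These are the last two rows of the table. The first row is the next result.

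**Theorem 3.** *(i) If $a_n\log\log n$ is bounded, then (KC) holds a.s. under* **(U)**, **(B)** *and* **(L)**.

*(ii) Otherwise, the coin model admits a window rule with $\sum\mathbf E[e^{-\beta\ell_n}]<\infty$ for every $\beta>0$ under which, almost surely, $\theta_n$ does not converge to $0$.*

Strengthening the summability condition never removes the restriction on the gains.

**Corollary 4.** *Let $\varphi>0$ be any function on the positive integers with $\varphi(L)\to0$. There are gains satisfying* **(A)** *and a window rule with $\sum\mathbf E[\varphi(\ell_n)]<\infty$ for which the coin model a.s. fails to converge to $0$. For any constant gain $a\in(0,1]$, there is such a rule with $\limsup\theta_n=1$ a.s.*

For unbounded errors the criterion does not depend on the gauge.

**Theorem 5.** *Let $\alpha>0$, and let $\psi$ be any gauge.*

*(i) If $a_n(\log n)^\alpha$ is bounded, then (KC) holds a.s. under* **(U)**, **(T$_\alpha$)** *and* **(L)**.

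*(ii) Otherwise, the Gaussian model with $u(y)=\operatorname{sgn}(y)|y|^{2\alpha}$, which satisfies* **(T$_\alpha$)**, *admits a rule satisfying* **(L$_\psi$)** *under which $\theta_n=1$ infinitely often a.s.*

*(iii) For every gain sequence, including $a_n=1/n$, there is a function $u$ for which the Gaussian model admits such a rule.*

For contrast, we record two situations in which the theorem of [1] carries over unchanged.

**Proposition 6.** *Assume* **(U)** *and* **(L)**. *Suppose that each $\ell_n$ is $\mathcal F_{n-1}$-measurable, or that $\ell_n/\log n\to\infty$ a.s. Then $\gamma_n\to0$ a.s., and (KC) holds for all gains. The second case includes windows which are a.s. non-decreasing.*

Finally, we determine the worst-case a.s. rate for the classical gain.

**Theorem 7.** *Fix $0<r<1/2$, and consider rules with $\sum\ell_n^{-r}<\infty$ a.s.*

*(i) Assume* **(B)**, *and assume that $\mathbf P_{\theta,x}[\|\Gamma_L(\theta)\|>v]\le Ce^{-KLv^2}$ for all $\theta,x,L$ and $v>0$. Suppose that for some $\theta^\star\in\Theta$ and $\mu,\Lambda>0$,*

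$$\langle h(\theta),\theta-\theta^\star\rangle\le-\mu\|\theta-\theta^\star\|^2,\qquad\|h(\theta)\|\le\Lambda\|\theta-\theta^\star\|,\qquad\theta\in\Theta.$$

*If $a_n=c/n$ with $c\mu\ge1$, then $\|\theta_n-\theta^\star\|=o((\log n)^r/n)$ a.s. If each $\ell_n$ is $\mathcal F_{n-1}$-measurable, the error is $O(1/n)$ a.s.*

*(ii) For every positive sequence $\epsilon_n\to0$, the coin model with $a_n=1/n$ admits such a rule for which*

$$\limsup_{n\to\infty}\frac{n\,\theta_n}{\epsilon_n(\log n)^r}=\infty\quad a.s.$$

## 4. THE SPACING OF BAD WINDOWS

We need one half of the conditional Borel–Cantelli lemma, in a form which allows events that depend on the whole future.

**Lemma 8.** *Let $Z_n\ge0$ be random variables with $\mathbf E[Z_n|\mathcal F_n]\le q_n$, where $q_n$ is $\mathcal F_n$-measurable. If $\sum q_n<\infty$ a.s., then $\sum Z_n<\infty$ a.s.*

**Proof.** Put $Q_n=\sum_{k\le n}q_k$. For every $R>0$,

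$$\mathbf E\sum_nZ_n\mathbf 1[Q_n\le R]\le\mathbf E\sum_nq_n\mathbf 1[Q_n\le R]\le R.$$

Hence $\sum Z_n<\infty$ a.s. on the event $\sum q_n\le R$. Now let $R\to\infty$. ■

Fix $\varepsilon>0$, and call window $n$ *bad* if $\|\gamma_n\|>\varepsilon$. Its *weight* is $s_n=0$ if it is not bad. For a bad window we set

$$s_n=\ell_n,\qquad\text{or}\qquad s_n=\ell_n\max\{1,\|\gamma_n\|^{1/\alpha}\}\ \text{ when working under }\mathbf{(T_\alpha)}.\tag{4.1}$$

Under **(U)**, there are constants $C_1,K_1>0$ such that

$$\mathbf P[s_n>v\,|\,\mathcal F_{n-1}]\le C_1e^{-K_1v},\qquad v\ge0.\tag{4.2}$$

To see this, take a union bound over the possible values $L$ of $\ell_n$. By **(U)**, the values $L>v$ contribute at most $\sum_{L>v}Ce^{-KL}$. The values $L\le v$ matter only for the second definition of $s_n$. Each requires $\|\Gamma_L\|>(v/L)^\alpha$, and so contributes at most $Ce^{-Kv}$ by **(T$_\alpha$)**. This proves (4.2) for any window rule.

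Put $A=2/K_1$. The next lemma says that the length of a window limits the weights of those which follow it. We will apply it with $w_n=\psi(\ell_n)$ and with $w_n=\beta\ell_n$. The constant $A$ is the same for all these choices.

**Lemma 9.** *Let $w_n\ge0$ be $\mathcal F_n$-measurable, with $\sum e^{-w_n}<\infty$ a.s. Almost surely, for all sufficiently large $n$,*

$$s_n\le A\log n,\tag{4.3}$$

$$s_m\le A\big(w_n+\log(m-n)\big)\quad\text{for every }m>n.\tag{4.4}$$

**Proof.** By (4.2), the probability that (4.3) fails is at most $C_1n^{-2}$, which is summable. Let $Z_n$ be the indicator that (4.4) fails for some $m>n$. Since $w_n$ is $\mathcal F_{m-1}$-measurable for such $m$, (4.2) gives

$$\mathbf E[Z_n|\mathcal F_n]\le\sum_{j\ge1}C_1e^{-2w_n}j^{-2}\le2C_1e^{-w_n}.$$

Lemma 8 completes the proof. ■

**Proof of Proposition 6.** In the first case, $\mathbf P[\|\gamma_n\|>\varepsilon|\mathcal F_{n-1}]\le Ce^{-K\ell_n}$, and Lemma 8 applies. In the second case, (4.3) shows that every sufficiently late bad window has $\ell_n\le A\log n$, so there are finitely many of them. Finally, if $\ell_n$ is non-decreasing, **(L)** gives $ne^{-\beta\ell_n}\to0$ for every $\beta>0$. Hence $\ell_n/\log n\to\infty$. ■

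## 5. PROOFS OF SUFFICIENCY

Write

$$\Delta(n,J)=\sum_{m=n+1}^{n+J}\|\gamma_m\|\,\mathbf 1[\|\gamma_m\|>\varepsilon].$$

The gains enter the argument only through the following pathwise lemma.

**Lemma 10.** *Let $b\ge0$ be non-decreasing with $b(n)=o(n)$, and let $\eta_n\to0$. Suppose that for all large $n$,*

$$\Delta(n,J)\le\eta_nJ+b(n+J),\qquad J\ge1.\tag{5.1}$$

*Then the upper limit of the sum in (KC) is at most $\varepsilon T+\limsup_na_nb(2n)$.*

**Proof.** Separating the cases $J\le n$ and $J>n$ gives

$$b(n+J)\le b(2n)+J\sup_{j>n}\frac{b(2j)}j.$$

Thus $\Delta(n,J)\le\eta_n'J+b(2n)$ for some $\eta_n'\to0$. Since the gains are non-increasing, summation by parts yields

$$\sum_{m=n+1}^{n+J}a_m\|\gamma_m\|\,\mathbf 1[\|\gamma_m\|>\varepsilon]\le\eta_n'(t_{n+J}-t_n)+a_nb(2n).$$

The windows which are not bad contribute at most $\varepsilon T$ to the sum in (KC). ■

In the next three proofs we fix a sample path on which Lemma 9 applies. We set

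$$\rho_n=\sum_{m>n}e^{-w_m},\qquad\lambda_n=\min_{m>n}\ell_m,$$

so that $\rho_n\to0$ and $\lambda_n\to\infty$. The index $n$ is large, and every estimate is uniform in $J\ge1$.

**Proof of Theorem 2(i).** Take $w_m=\psi(\ell_m)$. Call a window $m\in(n,n+J]$ *short* if $w_m<\log J$, and *long* otherwise. Each short window contributes more than $1/J$ to $\rho_n$, so there are at most $J\rho_n$ of them.

Let $z_1,\ldots,z_k$ be the lengths of the long bad windows, in order of occurrence, and put $x=\log(n+J)$. Two windows of the interval are less than $J$ apart, and a long window has $w_m\ge\log J$. Lemma 9 therefore gives

$$z_1\le Ax,\qquad z_{i+1}\le2A\,\psi(z_i).\tag{5.2}$$

Since $\psi$ is unbounded and sublinear, we have $2A\psi(2A\psi(z))\le\psi(z)$ for all large $z$. Likewise $2A\psi(Ax)\le x$ for all large $x$. Every $z_i$ is at least $\lambda_n$, so (5.2) implies

$$z_2\le x,\qquad z_{i+2}\le\psi(z_i).$$

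Consequently $z_{2i+2}\le\psi^{(i)}(x)$ whenever $2i+2\le k$. For $i=\psi^*(x)$, the right side is smaller than $x_0\le\lambda_n$, which is impossible. It follows that $k\le2\psi^*(x)+1$.

By **(B)**, the bound (5.1) now holds with

$$\eta_n=M\rho_n,\qquad b(n)=M\big(2\psi^*(\log n)+1\big).$$

For large $n$ we have $\psi(\log2n)\le\log n$, and hence $\psi^*(\log2n)\le\psi^*(\log n)+1$. Thus $a_nb(2n)\to0$. Apply Lemma 10, and let $\varepsilon\downarrow0$ along a sequence. ■

**Proof of Theorem 3(i).** Given $\delta>0$, take $w_m=\beta\ell_m$ with $2A\beta=e^{-1/\delta}$. The short windows are counted as before. In place of (5.2) we obtain $z_1\le Ax$ and $z_{i+1}\le e^{-1/\delta}z_i$. Since $z_k\ge1$,

$$k\le1+\delta\log(Ax)\le2\delta\log\log(n+J).$$

Thus (5.1) holds with $b(n)=2M\delta\log\log n$ for large $n$. By Lemma 10, the upper limit in (KC) is at most $\varepsilon T+2M\delta\limsup_na_n\log\log n$. Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. ■

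**Proof of Theorem 5(i).** Use the second definition in (4.1), and take $w_m=\ell_m/(6A)$. A bad window $m>n$ satisfies

$$\ell_m\le s_m,\qquad\|\gamma_m\|\le(s_m/\lambda_n)^\alpha.\tag{5.3}$$

This time call $m\in(n,n+J]$ short if $w_m<\frac12\log J$, and long otherwise. Again put $x=\log(n+J)$.

If $m<m'$ are long bad windows, then (4.4) and (5.3) give

$$s_{m'}\le3Aw_m=\ell_m/2\le s_m/2.$$

The first long bad window has weight at most $Ax$. Together, the long bad windows therefore contribute at most $(1-2^{-\alpha})^{-1}(Ax/\lambda_n)^\alpha$ to $\Delta(n,J)$.

There are at most $\rho_n\sqrt J$ short windows. The first contributes at most $(Ax/\lambda_n)^\alpha$. Applying (4.4) to this first one shows that each later short window has weight at most $2A\log J$. Hence, for a constant $C_2$,

$$\Delta(n,J)\le\rho_n\sqrt J\,(2A\log J)^\alpha+C_2\Big(\frac{\log(n+J)}{\lambda_n}\Big)^\alpha.$$

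The first term is $O(\rho_nJ)$, and $\lambda_n\to\infty$. Thus (5.1) holds with $b(n)=\delta(\log n)^\alpha$ for every $\delta>0$. Lemma 10 concludes the proof as before. ■

## 6. THE COIN TOSSING CASE

We now show that the count obtained from (5.2) has the right order. The construction does not involve the gains.

**Proposition 11.** *Let $\psi$ be a gauge, $m_n$ a nominal schedule, and $\mathcal N$ an infinite set of positive integers. In the coin model there are a window rule and integers $N_1<N_2<\cdots$ in $\mathcal N$ such that:*

*(i) $\ell_n\le m_n$ for all $n$, and $\sum\mathbf E[e^{-\psi(\ell_n)}]<\infty$;*

*(ii) almost surely, for all large $j$, the interval $(N_j/2,N_j]$ contains $\lfloor\psi^*(\log N_j)/4\rfloor$ consecutive indices $n$ with $Y_n=1$.*

**Proof.** We first describe the rule on one interval $(N/2,N]$, with $N$ large.

*Step 1: the lengths.* Put

$$x=\log N,\qquad k=\lfloor\psi^*(x)/4\rfloor,\qquad L_i=\lceil\psi^{(2i)}(x)\rceil,\quad1\le i\le k+1.$$

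By (2.1),

$$\psi^*\big(\psi^{(2k+2)}(x)\big)=\psi^*(x)-2k-2\longrightarrow\infty\qquad(N\to\infty).$$

Hence $\psi^{(2k+2)}(x)\to\infty$, and all the earlier iterates of $x$ are larger still. For large $z$ we have $\lceil\psi(z)\rceil\le z/4$. Applying this with $z=\psi^{(2i+1)}(x)$ gives, for large $N$,

$$L_1\le x/4,\qquad L_{i+1}\le\psi(L_i)/4\le L_i/4,\quad1\le i\le k.\tag{6.1}$$

A nominal schedule satisfies $ne^{-\psi(m_n)}\to0$, and so $m_n/\log n\to\infty$. Therefore $m_n>L_1$ throughout the interval.

*Step 2: the rule.* Divide the interval into consecutive groups of $k$ windows, called *trials*, ignoring any remainder. A trial *passes level $i$* if it has passed all lower levels and the first $L_i$ tosses of its $i$-th window are all $+1$. In that case the window is stopped at length $L_i$, so its average equals $1$.

Every other window runs to its nominal length $m_n$. Once some trial has passed level $k$, all remaining windows of the interval are nominal as well. This prescription defines stopping times.

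*Step 3: some trial passes level $k$.* The trials use independent tosses. By (6.1), each passes level $k$ with probability

$$2^{-(L_1+\cdots+L_k)}\ge2^{-2L_1}\ge N^{-1/2}.$$

Since $k\le\log N$, there are at least $N/(4\log N)$ trials. The probability that none passes level $k$ is thus at most

$$\exp\big(-N^{1/2}/(4\log N)\big).\tag{6.2}$$

*Step 4: the early stops are summable.* A trial which passes level $i$ goes on to pass level $k$ with probability $2^{-(L_{i+1}+\cdots+L_k)}$, and the trials cease when this happens. The number of windows stopped at level $i$ is therefore dominated by a geometric random variable with mean

$$2^{L_{i+1}+\cdots+L_k}\le e^{2L_{i+1}}.$$

By (6.1), the expected contribution of the early stops to $\sum e^{-\psi(\ell_n)}$ is at most

$$\sum_{i=1}^ke^{2L_{i+1}}e^{-\psi(L_i)}\le\sum_{i=1}^ke^{-2L_{i+1}}\le2e^{-2L_{k+1}}.\tag{6.3}$$

Both (6.2) and (6.3) tend to zero as $N\to\infty$. Choose $N_j\in\mathcal N$, with $N_{j+1}\ge2N_j$, so that both are at most $2^{-j}$. Use the rule above on each interval $(N_j/2,N_j]$, and use nominal windows elsewhere. Then (i) follows from (6.3), and (ii) follows from (6.2) and the Borel–Cantelli lemma. ■

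**Proof of Theorem 2(ii).** There is $c>0$ for which the set $\mathcal N=\{N:a_N\psi^*(\log N)\ge c\}$ is infinite. Use the rule of Proposition 11.

When $a_n\le1$, the projection is inactive, and $Y_n=1$ implies $1-\theta_n=(1-a_n)(1-\theta_{n-1})$. Let $n+1,\ldots,n+k$ be the run supplied in $(N_j/2,N_j]$. All its gains are at least $a_{N_j}$, so for large $j$,

$$1-\theta_{n+k}\le e^{-ka_{N_j}}(1-\theta_n)\le e^{-c/5}(1-\theta_n).$$

Almost surely this happens for arbitrarily large $n$, which rules out $\theta_n\to0$. ■

**Proof of Theorem 3(ii).** Choose increasing integers $N_j$ such that $y_j=\log N_j$ satisfies $y_j\ge4^j$ and $a_{N_j}\log y_j\ge j$. Define

$$\psi(x)=\sup_{j\ge1}\,2^{-j}\min\{x,y_j\}.$$

This function is non-decreasing, and $\psi(y_j)\ge2^j$. For every $i$ we have $\psi(x)\le\max\{y_i,2^{-i}x\}$. Hence $\psi$ is a gauge, and we may take $x_0=1$.

On $[0,y_j]$ we have $2^{-j}x\le\psi(x)\le x/2$. It follows that $\psi^*(y_j)\ge(\log y_j)/j$, and so $a_{N_j}\psi^*(\log N_j)\ge1$. Theorem 2(ii) now supplies the rule, since $e^{-\beta L}=O(e^{-\psi(L)})$ for each $\beta>0$. ■

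**Proof of Corollary 4.** Put

$$\psi(x)=\min\Big\{\sqrt x,\ \log^+\big(1/\sup_{L\ge x}\varphi(L)\big)\Big\}.$$

This is a gauge, and $\varphi(L)=O(e^{-\psi(L)})$. The gains $a_n=1/\max\{1,\psi^*(\log n)\}$ satisfy **(A)**, and Theorem 2(ii) applies to them.

For a constant gain $a$, a run of $k$ windows with $Y_n=1$ ends with $1-\theta_n\le2(1-a)^k$. Proposition 11 supplies runs with $k\to\infty$. ■

## 7. THE GAUSSIAN CASE

With unbounded errors, a single early stop in each interval is enough.

**Proof of Theorem 5(ii)–(iii).** Suppose that $u$ has the following property: for every integer $L\ge1$,

$$a_N\,u\Big(\sqrt{\log N/(2L)}\Big)\ge2\quad\text{for infinitely many }N.\tag{7.1}$$

Fix a nominal schedule $m_n$, and choose integers $L_j$ with $e^{-\psi(L_j)}\le2^{-j}$. Choose $N_j$ satisfying (7.1) for $L=L_j$, with $N_{j+1}\ge2N_j$. Take $N_j$ so large that $m_n>L_j$ and $a_n\le1$ for $n>N_j/2$.

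In $(N_j/2,N_j]$, inspect each window after $L_j$ observations. Stop it if its average is at least $\sqrt{\log N_j/(2L_j)}$, and otherwise continue to $m_n$. After the first early stop in the interval, and outside these intervals, use nominal windows. Each interval contains at most one early stop, so **(L$_\psi$)** holds on every sample path.

An inspection succeeds with the probability that a standard normal variable exceeds $\sqrt{(\log N_j)/2}$. For large $j$ this is at least $N_j^{-1/2}$. The probability of no early stop in the interval is then at most $\exp(-N_j^{1/2}/2)$, which is summable. At an early stop, (7.1) gives

$$(1-a_n)\theta_{n-1}+a_nu(Y_n)\ge-1+2=1.$$

Therefore $\theta_n=1$ infinitely often a.s.

For (ii), the function $u(y)=\operatorname{sgn}(y)|y|^{2\alpha}$ satisfies (7.1) because $a_N(\log N)^\alpha$ is unbounded. The Gaussian tail bound gives $\mathbf P[|\Gamma_L|>v^\alpha]\le2e^{-Lv/2}$, which is **(T$_\alpha$)**.

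For (iii), choose $u$ odd, continuous and increasing with $u((\log N)^{1/4})\ge2/a_N$ for all $N\ge2$. Then (7.1) holds for every $L$. ■

## 8. THE GAIN $c/n$

**Proof of Theorem 7(i).** Put $e_n=\|\theta_n-\theta^\star\|$. The projection is non-expansive, so

$$e_n\le(1-2\mu a_n+\Lambda^2a_n^2)^{1/2}e_{n-1}+a_n\|\gamma_n\|.$$

Since $c\mu\ge1$, this gives $ne_n\le(1+O(n^{-2}))(n-1)e_{n-1}+c\|\gamma_n\|$ for $n\ge2$. Consequently,

$$ne_n=O\Big(1+\sum_{m\le n}\|\gamma_m\|\Big).\tag{8.1}$$

A union bound over the value $L$ of $\ell_n$ shows that the event $K\ell_n\|\gamma_n\|^2>2\log(n\ell_n)$ has probability at most $\sum_LC(nL)^{-2}$. Thus, a.s. for all large $n$,

$$\|\gamma_n\|\le\min\Big\{M,\ \Big(\frac{2\log(n\ell_n)}{K\ell_n}\Big)^{1/2}\Big\}=O\big((\log n)^r\ell_n^{-r}\big).\tag{8.2}$$

The last step uses $r<1/2$, through the bounds $\min\{1,\sqrt z\}\le z^r$ and $\sqrt{(\log L)/L}=O(L^{-r})$. Since $\sum\ell_n^{-r}<\infty$, Kronecker's lemma gives $\sum_{m\le n}\|\gamma_m\|=o((\log n)^r)$. The first claim follows from (8.1).

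If $\ell_n$ is $\mathcal F_{n-1}$-measurable, then $\mathbf E[\|\gamma_n\|\,|\,\mathcal F_{n-1}]=O(\ell_n^{-1/2})$. Lemma 8 gives $\sum\|\gamma_n\|<\infty$ a.s., and (8.1) gives the second claim. ■

**Proof of Theorem 7(ii).** Here $n\theta_n=Y_1+\cdots+Y_n$. Take the nominal lengths $m_n=\lceil n^{2/r}\rceil$. Set

$$L_j=\lfloor(\log N_j)/2\rfloor,\qquad q_j=\lfloor2^{-j}L_j^r\rfloor,$$

where $N_{j+1}\ge2N_j$ and $N_j$ is so large that

$$q_j\ge j\big(1+\epsilon_{N_j}(\log N_j)^r\big).\tag{8.3}$$

In $(N_j/2,N_j]$, stop a window at length $L_j$ if its first $L_j$ tosses are all $+1$, until $q_j$ windows have been so stopped. All other windows are nominal. Then $\sum\ell_n^{-r}\le\sum n^{-2}+\sum2^{-j}$ on every sample path.

Each inspection succeeds with probability at least $N_j^{-1/2}$. Splitting the interval into $q_j$ nearly equal parts shows that, for large $j$, the probability of fewer than $q_j$ early stops is at most $q_j\exp(-N_j^{1/2}/(4q_j))$. This is summable, so a.s. all $q_j$ stops occur for every large $j$.

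Every early stop has $Y_n=1$. Since $m_n\ge n^4$, the first inequality in (8.2) shows that the averages of the nominal windows are a.s. absolutely summable. Hence $N_j\theta_{N_j}\ge q_j-O(1)$ a.s., and (8.3) completes the proof. ■

## 9. CLOSING COMMENTS

For non-random windows, summability alone makes the errors $\gamma_n$ vanish. For state-driven windows it limits only how bad windows can cluster, and the gains must be small enough to absorb the clusters.

**a.** The rules of Sections 6–8 are designed to cause failure. They use the history of the algorithm, and they make the window lengths non-monotone. They show what cannot be deduced from a summability assumption. They do not show that any particular rule used in practice fails.

**b.** Proposition 6 gives a simple safeguard. Under **(U)**, any stopping rule may be used with any gains once it is forbidden to stop before a non-random time of larger order than $\log n$. This covers, for example, windows made of $k_n$ regenerative cycles with $k_n/\log n\to\infty$.

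**c.** The bounds in Theorem 2 and Proposition 11 determine the size of the clusters only up to a constant factor. We have not identified the largest possible excursions of the iterates when $a_n\psi^*(\log n)$ has a finite positive limit. Non-monotone gains, and the rates in Theorem 7 for $r\ge1/2$, are also not treated here.
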